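# A Universal Smoothing Kernel and a Sharp Bound on the Accumulation Points of a Penalty Algorithm for Analytic Convex Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu's smooth penalty algorithm admits a wide class of smoothing kernels, and its accumulation points are optimal. We ask which optimal solutions can occur when the subproblems are solved exactly and the program is convex and real analytic, with a nonempty bounded optimal set. Suppose that the first $N$ derivatives of the kernel are positive near $-\infty$, where $2\le N\le\infty$, and that its slope stays away from zero elsewhere. We prove that the slacks of every accumulation point are undominated, among optimal solutions, for stochastic dominance of degree $N$. This bound is exact. For each $N$ we construct one such kernel for which every undominated solution is an accumulation point, on all these programs that have a Slater point.

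**Keywords:** Penalty Function, Smoothing Method, Accumulation Point, Stochastic Dominance, Universal Kernel

## 1. Introduction

This paper concerns the problem

$$(P)\qquad \min f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\quad j=1,\dots,m,$$

where $x\in\mathbb R^n$. Its optimal set is denoted by $\Omega^*$ and its optimal value by $f^*$. Write $t^+=\max\{t,0\}$. Liu [1] replaced the nonsmooth penalty function $f+\beta[\sum_j g_j^+]^p$ by

$$L_p(x,\beta,r)=f(x)+\Big[r\sum_{j=1}^m\psi\Big(\frac{\beta^{1/p}g_j(x)}{r}\Big)\Big]^p .$$

Here the *kernel* $\psi:\mathbb R\to[0,\infty)$ is any $C^1$ function such that

- **(a1)** $\psi$ is nondecreasing and $\psi'(0)>0$;
- **(a2)** $\psi(t)/t\to1$ as $t\to+\infty$.

In [1] one has $0<p<1$. We also allow $p=1$, which gives penalties of the kind studied in [2]. Theorem 3.2 of [1] states that the accumulation points of the resulting algorithm lie in $\Omega^*$. Our question is how far $\Omega^*$ can be reduced in that statement.

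Earlier positive results select a single limit by restricting the asymptotic shape of the penalty. The exponential penalty was treated in [3] and [4]. In [5], [6] and [7], primal convergence was proved for larger families, under hypotheses on both the penalty and the data.

In the other direction, [8] gave ill-behaved central paths for smooth convex data, and [9] gave a nonconvergent central path for a Legendre function on a square. The closest example we know is in [10]. There a convex classification loss switches between an exponential and a reciprocal tail, and the direction of the regularization path fails to converge. These examples exhibit oscillation, but do not determine its possible extent on a given problem.

In this paper we determine that extent for exactly solved subproblems, under assumption (H) below. We define kernel classes $\Psi_2\supset\Psi_3\supset\dots\supset\Psi_\infty$, the first of which contains all strictly convex kernels. We also define sets $E_N\subset\Omega^*$ that depend only on the problem and on $N$. The results are as follows.

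1. For every kernel in $\Psi_N$, all accumulation points lie in $E_N$ (Theorem 3.1).
2. There is one kernel in $\Psi_N$ whose accumulation set equals $E_N$, for every problem with a Slater point and every $p\in(0,1]$ (Theorem 3.2).
3. To any problem with a Slater point one can add $n+1$ affine constraints, inactive on $\Omega^*$, after which the iterates for this kernel accumulate at every optimal solution (Corollary 3.2).

The orders that define $E_N$ are classical [11]. It is also known that minimizing an increasing, strictly convex, symmetric function over a fixed set gives an undominated point [12]. This does not imply the first result, because the iterates generally lie outside $\Omega^*$. Indeed, that result fails for convex $C^1$ data (Example 3.2). The second result combines a density argument of Arrow–Barankin–Blackwell type [13] with the device behind Doeblin's universal laws [14, Section XVII.9].

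**Remark 1.** Except in Examples 3.2 and 3.3, we assume:

**(H)** $f,g_1,\dots,g_m$ are convex and real analytic on $\mathbb R^n$, $\inf f>0$, and $\Omega^*$ is nonempty and bounded.

As in [1], positivity can be arranged by replacing $f$ with $e^f+1$. Thus linear programs and convex quadratically constrained quadratic programs with nonempty bounded optimal sets are covered. A *Slater point* is a point at which all $g_j$ are negative.

## 2. Smoothing Kernels and Undominated Solutions

Let $N\in\{2,3,\dots,\infty\}$. A kernel belongs to $\Psi_N$ if there is $t_0<0$ such that

- **(c1)** on $(-\infty,t_0]$ the derivatives $\psi^{(i)}$, $1\le i<N$, exist and are continuous, positive and strictly increasing;
- **(c2)** $\psi'(t)\ge\psi'(t_0)$ for all $t\ge t_0$.

Among the examples in [1], the three with exponential left tails belong to $\Psi_\infty$. One of them is

$$\psi_5(t)=t^++\tfrac12e^{-|t|}.$$

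The kernels $\log(1+e^t)$ and $(t+\sqrt{t^2+4})/2$ belong to $\Psi_N$ for every finite $N$. The remaining two examples vanish on a half-line; see Remark 2.

Put

$$\phi_N(t)=\big((1+t)^+\big)^{N-1}\quad(N<\infty),\qquad \phi_\infty(t)=e^t,$$

$$D_\lambda(x)=\sum_{j=1}^m\phi_N(\lambda g_j(x)),\qquad\lambda>0 .$$

We say that $z$ *dominates* $x$ if $D_\lambda(z)\le D_\lambda(x)$ for all $\lambda>0$, and we set

$$E_N=\{x\in\Omega^*:\ \text{no } z\in\Omega^*\setminus\{x\}\text{ dominates }x\}.$$

For finite $N$, this is stochastic dominance of degree $N$ between the empirical distributions of the slacks $-g_j$. For $N=2$ it is the generalized Lorenz order, and for $N=\infty$ it is the Laplace transform order.

**Proposition 2.1.** If $\psi\in\Psi_N$ and $3\le N\le\infty$, there is a positive measure $\mu$ on $(0,\infty)$ such that

$$\psi'(t)=\int\phi_N'(\lambda t)\,d\mu(\lambda),\qquad t\le t_0 .$$

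*Proof.* For $1\le i<N$, the function $\psi^{(i)}$ tends to $0$ at $-\infty$, since otherwise $\psi^{(i-1)}$ would become negative. For finite $N$, repeated integration gives

$$\psi'(t)=\frac1{(N-2)!}\int_{-\infty}^{t_0}\big((t-s)^+\big)^{N-2}\,d\psi^{(N-1)}(s),$$

and we substitute $\lambda=-1/s$.

For $N=\infty$, the function $s\mapsto\psi'(t_0-s)$ is completely monotone. By Bernstein's theorem [14, Section XIII.4], it is the Laplace transform of a positive measure on $[0,\infty)$. This measure has no mass at $0$ because $\psi'(-\infty)=0$. Multiplying it by $e^{-\lambda t_0}$ gives $\mu$. □

Analyticity is needed for the following standard property (compare [15]). We write $\partial_vh=v^{\mathrm T}\nabla h$ and

$$J(v)=\{j:\ \partial_vg_j\not\equiv0\text{ on }\mathbb R^n\}.$$

**Proposition 2.2.**

- **(b1)** If $h$ is convex and real analytic on $\mathbb R^n$ and $h(x+v)\le h(x)$, then either $\partial_vh(x)<0$ or $\partial_vh\equiv0$.
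- **(b2)** If $x,z\in\Omega^*$ and $v=z-x\ne0$, then $\partial_vf\equiv0$ and $J(v)\ne\emptyset$.
- **(b3)** The function $S=\sum_je^{g_j}$ is strictly convex on $\Omega^*$.

*Proof.* In (b1), suppose $\partial_vh(x)\ge0$. By convexity $h$ is constant on $[x,x+v]$, and by analyticity it is constant on $x+\mathbb Rv$. For any $y$,

$$h(y+tv)\le\tfrac12h(2y-x)+\tfrac12h(x+2tv).$$

So the convex function $t\mapsto h(y+tv)$ is bounded above on $\mathbb R$, and hence constant.

In (b2), $f$ is constant on $[x,z]$, so $\partial_vf\equiv0$ by (b1). If $J(v)$ were empty, $\Omega^*$ would contain a line.

For (b3), suppose that $S$ is affine on a nondegenerate segment of $\Omega^*$ with direction $v$. Then each $e^{g_j}$ is affine there. The logarithm of a nonconstant positive affine function is strictly concave, so each $g_j$ is constant on the segment. By (b1), $J(v)=\emptyset$, contrary to (b2). □

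Let $\mathcal H_N$ consist of the $C^\infty$ functions $h:(-\infty,0]\to[0,\infty)$ such that $h(-\infty)=0$, each derivative is bounded, and $h^{(i)}\ge0$ for all integers $1\le i\le N$. Let $\overline{\mathcal H}_N$ be its closure in the supremum norm. This closure is a separable convex cone, invariant under $h\mapsto h(\lambda\,\cdot)$ for $\lambda>0$. It contains $e^t$. For finite $N$ it also contains $\phi_N$, as convolution with a smooth compactly supported mollifier shows.

**Proposition 2.3.** Every $x\in E_N$ is a limit of points $z^\nu$, each of which is the unique minimizer over $\Omega^*$ of $\sum_jh(g_j(\cdot))$ for some $h\in\overline{\mathcal H}_N$ depending on $\nu$.

*Proof.* Enumerate the positive rationals as $\lambda_1,\lambda_2,\dots$. For $z\in\Omega^*$ and $w$ in the probability simplex of $\mathbb R^\nu$, put

$$K(z,w)=\frac{S(z)-S(x)}{\nu}+\sum_{l=1}^\nu w_l\big(D_{\lambda_l}(z)-D_{\lambda_l}(x)\big).$$

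This function is continuous, convex in $z$ and affine in $w$, and both domains are compact and convex. By the minimax theorem it has a saddle point $(z^\nu,w^\nu)$. By (b3), $z^\nu$ is the unique minimizer associated with

$$h(t)=\nu^{-1}e^t+\sum_{l=1}^\nu w^\nu_l\phi_N(\lambda_lt).$$

For every $w$ we have $K(z^\nu,w)\le K(z^\nu,w^\nu)\le K(x,w^\nu)=0$. Since $0<S\le m$ on $\Omega^*$,

$$D_{\lambda_l}(z^\nu)\le D_{\lambda_l}(x)+m/\nu,\qquad l\le\nu .$$

By continuity in $\lambda$, every accumulation point of $\{z^\nu\}$ dominates $x$, and therefore equals $x$. □

We next build a kernel whose left tail, after dyadic rescaling, approximates every member of $\overline{\mathcal H}_N$.

**Proposition 2.4.** For every $N$ and $\delta>0$ there is a $C^2$ kernel $\psi\in\Psi_N$ with $\psi''>0$ such that

- **(u1)** $|\psi^{(q)}-\psi_5^{(q)}|\le\delta$ on $\mathbb R$ for $q=0,1,2$;
- **(u2)** for each $h\in\overline{\mathcal H}_N$ there are an infinite set $\mathcal K\subset\mathbb N$ and numbers $a_k>0$ with $a_k\psi(2^kt)\to h(t)$ along $\mathcal K$, for every $t<0$.

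*Proof.* Let $h_1,h_2,\dots$ list a countable dense subset of $\mathcal H_N$, with each element repeated infinitely often. Put $\varepsilon_0=\delta$, and choose $0<\varepsilon_i\le\varepsilon_{i-1}$ so that

$$\varepsilon_i\|h_i^{(q)}\|_\infty\le2^{-i}\varepsilon_{i-1},\qquad 0\le q\le i+1. \tag{1}$$

Put $\Theta_0(t)=e^t$ for $t\le0$, and $k_0=0$. Given $\Theta_{i-1}$, which is increasing and vanishes at $-\infty$, choose an integer $k_i>k_{i-1}$ with

$$\Theta_{i-1}(-2^{k_i}/i)\le2^{-i}\varepsilon_i, \tag{2}$$

and set $\Theta_i(t)=\Theta_{i-1}(t)+\varepsilon_ih_i(2^{-k_i}t)$.

By (1), the functions $\Theta_i$ and their derivatives of each order converge uniformly. The limit $\Theta$ satisfies $\Theta^{(q)}(t)\ge e^t$ for all integers $0\le q\le N$, and $\Theta^{(q)}(t)\le e^t+\delta$ for $q\le2$. Define

$$\psi(t)=t^++\frac{\Theta(-|t|)}{2\Theta'(0)} .$$

The one-sided first derivatives at $0$ both equal $1/2$, and the one-sided second derivatives agree. So $\psi$ is a $C^2$ kernel in $\Psi_N$ with $\psi''>0$. The bounds on $\Theta$ give (u1).

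For $t\le-1/i$, estimate the terms before the $i$th by (2), and those after it by (1). This gives

$$0\le\frac{\Theta(2^{k_i}t)}{\varepsilon_i}-h_i(t)\le2^{-i}+\sum_{l>i}2^{-l}=2^{1-i}.$$

Taking a subsequence along which $h_i\to h$, with $a_{k_i}=2\Theta'(0)/\varepsilon_i$, proves (u2). □

## 3. The Smooth Penalty Algorithm and Its Accumulation Points

We use the algorithm of [1] with its option of exact minimization.

**Algorithm 3.1.**

- *Step 0.* Start from $k=0$ and $\beta_0=r_0=1$.
- *Step 1.* Choose any global minimizer $x^k$ of $L_p(\cdot,\beta_k,r_k)$.
- *Step 2.* Put $r_{k+1}=r_k/2$ if $\|g^+(x^k)\|\le r_k$, and $r_{k+1}=r_k$ otherwise. Put $\beta_{k+1}=\beta_k$ if $x^k$ is feasible, and $\beta_{k+1}=2\beta_k$ otherwise.
- *Step 3.* Increase $k$ by one and repeat from Step 1.

Write $c_k=\beta_k^{1/p}/r_k$. Then $c_{k+1}\ge2c_k$, with equality when $x^k$ is feasible. The first lemma is essentially contained in [1]. We include a proof that also covers boundedness and $p=1$.

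**Lemma 3.1.** For every kernel, Step 1 can be carried out, $\{x^k\}$ is bounded, and its accumulation points lie in $\Omega^*$.

*Proof.* Since $\psi\ge0$, (a1) gives $\psi(0)>0$. With (a2), this gives $\psi(t)\ge\kappa t^+$ for some $\kappa>0$. Hence

$$L_p(x,\beta,r)\ge f(x)+\kappa^p\beta\max_jg_j^+(x)^p .$$

The convex function $\max\{f-f^*,g_1,\dots,g_m\}$ has the nonempty bounded sublevel set $\Omega^*$, so all its sublevel sets are bounded. The same then holds for $L_p$, and minimizers exist. Comparison with an optimal solution gives

$$f(x^k)+\kappa^p\beta_k\max_jg_j^+(x^k)^p\le L_p(x^k,\beta_k,r_k)\le f^*+(m\psi(0)r_k)^p. \tag{3}$$

Thus $\{x^k\}$ is bounded.

If $r_k$ were eventually constant, the violation would stay above that constant and $\beta_k\to\infty$, contrary to (3). So $r_k\to0$ and $\limsup f(x^k)\le f^*$. Finally, either $x^k$ is eventually feasible, or $\beta_k\to\infty$ and the violation tends to $0$ by (3). □

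Let $Q_k=r_k\sum_j\psi(c_kg_j(x^k))$, which is bounded by (3). When $Q_k>0$, stationarity reads

$$\nabla f(x^k)+T_k\sum_j\psi'(c_kg_j(x^k))\nabla g_j(x^k)=0,\qquad T_k=pQ_k^{p-1}\beta_k^{1/p}. \tag{4}$$

The next lemma is a version of the finite feasibility property in [2].

**Lemma 3.2.** If $\psi$ is convex and $(P)$ has a Slater point, then $x^k$ is feasible for all large $k$. Hence there is $c>0$ with $c_k=c2^k$ for all large $k$.

*Proof.* Otherwise $\beta_k\to\infty$. Along the infeasible iterates we then have $Q_k>0$ and $T_k\to\infty$. Choose $\hat x$ and $\eta>0$ with $g_j(\hat x)\le-\eta$ for all $j$. Convexity gives $\nabla g_j(x^k)^{\mathrm T}(x^k-\hat x)\ge g_j(x^k)+\eta$. So (4) yields

$$\sum_j\psi'(c_kg_j(x^k))\,(g_j(x^k)+\eta)\le\frac{\nabla f(x^k)^{\mathrm T}(\hat x-x^k)}{T_k}\to0 .$$

A violated constraint contributes at least $\psi'(0)\eta$ to the left side. Each negative term has $g_j(x^k)<-\eta$, so it is $O(\psi'(-c_k\eta))$, which tends to $0$. This is a contradiction. □

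**Theorem 3.1 (Dominance Theorem).** Assume (H), and let $0<p\le1$ and $\psi\in\Psi_N$. Then every accumulation point of a sequence generated by Algorithm 3.1 belongs to $E_N$.

*Proof.* Pass to a subsequence with $x^k\to x\in\Omega^*$, and suppose that $z\in\Omega^*\setminus\{x\}$ dominates $x$. Put $v=z-x$, $J=J(v)$ and $\phi=\phi_N$. For $j\in J$, put

$$u_j=g_j(x),\qquad d_j=\partial_vg_j(x),\qquad d_j^k=\partial_vg_j(x^k).$$

Constraints outside $J$ take equal values at $x$ and $z$, so

$$\sum_{j\in J}\phi(\lambda g_j(z))\le\sum_{j\in J}\phi(\lambda u_j),\qquad\lambda>0. \tag{5}$$

Let $\gamma=\max_{j\in J}u_j\le0$ and $B=\{j\in J:u_j=\gamma\}$. Then $g_j(z)\le\gamma$ for all $j\in J$. If $\gamma=0$, this holds because $z$ is feasible. If $\gamma<0$, take $\lambda=-1/\gamma$ in (5) when $N$ is finite, and let $\lambda\to\infty$ when $N=\infty$. By (b1),

$$d_j<0,\qquad j\in B. \tag{6}$$

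By (b2), $f$ is constant along $v$. Thus $t=0$ minimizes $\sum_j\psi(c_kg_j(x^k+tv))$, and

$$\sum_{j\in J}\psi'(c_kg_j(x^k))\,d_j^k=0 .$$

Set $u_j^k=\min\{g_j(x^k),t_0/c_k\}$, so that $u_j^k\to u_j$. For large $k$, this truncation can change only indices with $u_j=0$, and these belong to $B$. By (c2) and (6),

$$\sum_{j\in J}\psi'(c_ku_j^k)\,d_j^k\ge0\qquad\text{for all large }k. \tag{7}$$

We show that (7) is impossible.

*Suppose first that $N=2$.* After passing to a subsequence and renumbering, $J=\{1,\dots,q\}$ and $u_1^k\ge\dots\ge u_q^k$. Then $u_1\ge\dots\ge u_q$ and $B=\{1,\dots,b\}$ for some $b$. By (5) and continuity,

$$\sum_{j\in J}(g_j(z)-\tau)^+\le\sum_{j\in J}(u_j-\tau)^+,\qquad\tau\le0 .$$

Taking $\tau=u_i$ gives $\sum_{j\le i}g_j(z)\le\sum_{j\le i}g_j(x)$. Apply (b1) to $g_1+\dots+g_i$. In either alternative, $A_i^k=\sum_{j\le i}d_j^k$ is nonpositive for large $k$. Moreover $A_b^k<0$ by (6).

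Put $y_j=\psi'(c_ku_j^k)$ and $y_{q+1}=0$. By (c1), $y_1\ge\dots\ge y_{q+1}$, and $y_b>y_{b+1}$ for large $k$. The sum in (7) therefore equals

$$\sum_{i=1}^q(y_i-y_{i+1})A_i^k<0,$$

a contradiction.

*Now suppose that $3\le N\le\infty$.* Put

$$W_k(\lambda)=\sum_{j\in J}\phi'(\lambda u_j^k)\,d_j^k,\qquad M_k(\lambda)=\max_{j\in J}\phi'(\lambda u_j^k).$$

By Proposition 2.1, the sum in (7) equals $\int W_k(c_k\lambda)\,d\mu(\lambda)$. Also $\int M_k(c_k\lambda)\,d\mu(\lambda)>0$, and $W_k$ vanishes wherever $M_k$ does. Hence there are $\lambda_k>0$ with

$$M_k(\lambda_k)>0,\qquad W_k(\lambda_k)\ge0. \tag{8}$$

We may assume that $\lambda_k\to\bar\lambda\in[0,\infty]$. There are three cases.

*Case 1: $0<\bar\lambda<\infty$ and $\phi(\bar\lambda\gamma)>0$.* The convex $C^1$ function

$$\chi(t)=\sum_{j\in J}\phi(\bar\lambda g_j(x+tv))$$

satisfies $\chi(1)\le\chi(0)$ by (5), and $\chi'(0)\ge0$ by (8). So it is constant on $[0,1]$, and each of its convex summands is affine there. But for $j\in B$, the summand has second derivative at least $\bar\lambda^2\phi''(\bar\lambda\gamma)d_j^2>0$ at $t=0$.

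*Case 2: $\bar\lambda=\infty$, or $0<\bar\lambda<\infty$ and $\phi(\bar\lambda\gamma)=0$.* For $j\in J\setminus B$ we have

$$\phi'(\lambda_ku_j^k)/M_k(\lambda_k)\to0 .$$

Indeed, for finite $N$ the numerator is eventually zero, because $\bar\lambda u_j<-1$. For $N=\infty$, the ratio is $\exp(\lambda_k(u_j-\gamma+o(1)))$ with $\lambda_k\to\infty$. For large $k$, the maximum defining $M_k$ is attained in $B$. By (6),

$$\limsup_k\frac{W_k(\lambda_k)}{M_k(\lambda_k)}\le\max_{j\in B}d_j<0,$$

contrary to (8).

*Case 3: $\bar\lambda=0$.* The function $\phi$ is smooth near $0$, with $\phi'(0)>0$ and $\phi''(0)>0$. Expanding (5) to first order at $\lambda=0$ gives $\sum_Jg_j(z)\le\sum_Jg_j(x)$. On the other hand, (8) gives $\sum_Jd_j\ge0$. By (b1), $\partial_v\sum_Jg_j\equiv0$.

Consequently $\sum_Jd_j^k=0$ for every $k$. Also each $g_j$ is affine along $v$, so $g_j(z)=u_j+d_j$. The first-order terms in (5) now cancel, and the second-order terms give $\sum_J(u_j+d_j)^2\le\sum_Ju_j^2$. Thus $\sum_Ju_jd_j\le-\frac12\sum_Jd_j^2<0$, and

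$$\frac{W_k(\lambda_k)}{\lambda_k}=\sum_{j\in J}\frac{\phi'(\lambda_ku_j^k)-\phi'(0)}{\lambda_k}\,d_j^k\longrightarrow\phi''(0)\sum_{j\in J}u_jd_j<0 .$$

This again contradicts (8). □

**Theorem 3.2 (Universality Theorem).** Let $2\le N\le\infty$, and let $\psi\in\Psi_N$ be a kernel from Proposition 2.4. For every problem that satisfies (H) and has a Slater point, every $p\in(0,1]$, and every sequence generated by Algorithm 3.1, the set of accumulation points is exactly $E_N$.

*Proof.* One inclusion is Theorem 3.1. For the other, let $h\in\overline{\mathcal H}_N$ be such that $\sum_jh(g_j(\cdot))$ has a unique minimizer $z$ over $\Omega^*$. The accumulation set is closed, so by Proposition 2.3 it suffices to show that it contains $z$.

By Lemma 3.2, $c_k=c2^k$ for large $k$. Apply (u2) to $h(\cdot/c)$. Along a subsequence, the nondecreasing functions $H_k(t)=a_k\psi(c_kt)$ then converge to $h(t)$ for every $t<0$. Along a further subsequence, $x^k\to\bar x\in\Omega^*$.

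Take $y$ in the relative interior of $\Omega^*$, and put $v=y-\bar x$ and $J=J(v)$. For $j\in J$ we have $g_j(y)<0$. Otherwise the convex function $g_j$ would attain its maximum over $\Omega^*$ at a relative interior point. It would then be constant on $\Omega^*$, and (b1) would give $j\notin J$.

The objective and the constraints outside $J$ are constant along $v$. Comparing $x^k$ with $x^k+v$ in Step 1 therefore gives

$$\sum_{j\in J}H_k(g_j(x^k))\le\sum_{j\in J}H_k(g_j(x^k+v)).$$

For small $\eta>0$, monotonicity and passage to the limit yield

$$\sum_{j\in J}h(g_j(\bar x)-\eta)\le\sum_{j\in J}h(g_j(y)+\eta).$$

Let $\eta\to0$ and restore the equal terms with $j\notin J$. We obtain $\sum_jh(g_j(\bar x))\le\sum_jh(g_j(y))$. Since the relative interior is dense in $\Omega^*$, the point $\bar x$ is a minimizer. Hence $\bar x=z$. □

**Corollary 3.1.** Suppose that (H) holds and there is a Slater point. Then the sets $E_N$ are nonempty and compact, and $E_2\supset E_3\supset\dots\supset E_\infty$. Algorithm 3.1 converges for every kernel in $\Psi_N$ if and only if $E_N$ is a single point.

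*Proof.* Combine Lemma 3.1, the two theorems, and the inclusions between the classes $\Psi_N$. □

**Corollary 3.2.** Suppose that (H) holds and there is a Slater point. One can add $n+1$ affine constraints, strictly satisfied on $\Omega^*$ and at that point, so that $E_N=\Omega^*$ for every $N$. On the enlarged problem, the iterates for any kernel from Proposition 2.4 accumulate at every optimal solution.

*Proof.* Let $\ell_1,\dots,\ell_n$ be the coordinate vectors, and let $\ell_{n+1}=-\sum_{i\le n}\ell_i$. Add the constraints

$$g_{m+i}(x)=R^i\ell_i^{\mathrm T}x-R^{2i}\le0,\qquad 1\le i\le n+1 .$$

For large $R$ they hold strictly on any given bounded set, so the optimal set and the Slater point are preserved. Take $N=\infty$ and $\lambda_i=R^{-2i}$. For the enlarged problem,

$$R^i\nabla D_{\lambda_i}(x)=R^{-i}\sum_{j\le m}e^{\lambda_ig_j(x)}\nabla g_j(x)+\sum_{l=1}^{n+1}R^{l-i}\exp\big(R^{l-2i}\ell_l^{\mathrm T}x-R^{2l-2i}\big)\,\ell_l .$$

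As $R\to\infty$, the term $l=i$ tends to $e^{-1}\ell_i$ and all other terms tend to $0$, uniformly on $\Omega^*$.

The function $v\mapsto\max_i\ell_i^{\mathrm T}v$ has a positive minimum on the unit sphere. So for large $R$, every $x\in\Omega^*$ and $v\ne0$ admit an index $i$ with $\partial_vD_{\lambda_i}(x)>0$. By convexity, $x+v$ does not dominate $x$. Thus $E_\infty=\Omega^*$, and Corollary 3.1 and Theorem 3.2 complete the proof. □

In general, the sets $E_N$ are smaller than $\Omega^*$ and depend on $N$.

**Example 3.1.** Let $n=1$, $f\equiv1$, $g_1=-x-1$, $g_2=2x-1$ and $g_3=-2x-2$. Then

$$\Omega^*=[-1,\tfrac12],\qquad E_2=[-\tfrac14,\tfrac12],\qquad E_3=[-\tfrac17,\tfrac12],\qquad E_4=[-\tfrac1{10},\tfrac12].$$

Indeed, $D_\lambda$ is strictly decreasing on $\Omega^*$ for small $\lambda$, so no point is dominated by a smaller one. On $[-1,-\frac14]$ we have $g_3\ge g_2$, and every $D_\lambda$ is nonincreasing.

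For $-\frac14<x<0$ we have $g_1>g_2>g_3$. Where $D_\lambda'(x)$ exists and is nonzero, it has the sign of

$$\frac{\phi_N'(-s)-\phi_N'(-\alpha s)}{\phi_N'(0)}-\frac12,\qquad s=\frac{\lambda(g_1-g_2)}{1+\lambda g_1},\quad\alpha=\frac{1+x}{-3x}.$$

Here $s$ ranges over $(0,\infty)$. For $N=2,3,4$, the first term has maximum $1$, $1-1/\alpha$ and $(\alpha-1)/(\alpha+1)$, respectively. So some $D_\lambda'(x)$ is positive exactly when $x$ exceeds $-\frac14$, $-\frac17$ and $-\frac1{10}$, respectively. Points to the left of this threshold are dominated by it. By convexity, points to its right are undominated. The threshold itself belongs to $E_N$ because $E_N$ is closed.

**Remark 2.** In Example 3.1, if the kernel vanishes on a half-line, each interior point of $\Omega^*$ solves Step 1 for all large $k$. The same holds for $\psi_5$ if the tolerance $2^{-k}$ permitted in [1] is used, since the penalty at such a point is $O(e^{-\eta2^k})$ for some $\eta>0$. Theorem 3.1 therefore extends neither to flat kernels nor to that tolerance.

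Neither analyticity nor convexity of the data can be omitted from Theorem 3.1.

**Example 3.2.** In $\mathbb R^2$, let $\rho=\|x\|-x_1$, $f=1+\rho^2$, $g_1=-x_2$, $g_2=x_1-1$ and $\psi=\psi_5$. The objective is convex and $C^1$, so the proof of Lemma 3.1 applies. Here $\Omega^*=[0,1]\times\{0\}$ and $E_N=\{0\}$.

Suppose that $x^k\to0$ along a subsequence. Dropping the superscript, (4) gives $x\ne0$ and

$$\frac{2\rho^2}{\|x\|}=T_k\psi'(c_k(x_1-1)),\qquad \frac{2\rho x_2}{\|x\|}=T_k\psi'(-c_kx_2).$$

Thus $x_2>0$, and for large $k$,

$$x_2\le\frac{x_2}{\|x\|+x_1}=\frac{\rho}{x_2}=e^{c_k(x_1+x_2-1)}\le e^{-c_k/2}.$$

It follows that $\psi'(-c_kx_2)\to\frac12$. Since $T_k$ is bounded away from zero and $2\rho x_2/\|x\|\to0$, this is impossible. So no accumulation point belongs to $E_N$.

**Example 3.3.** Let $d$ be even with $dp>2$, and put

$$f(x)=1+x^2(4x^2-1)(x-2)^2,\qquad g_1(x)=x^d(x-1)(x-3).$$

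Then $\Omega^*=\{0,2\}$, and $2$ dominates $0$. The objective is positive and coercive, so the proof of Lemma 3.1 applies to every kernel.

If $0$ were not an accumulation point, then $x^k\to2$. The iterates would eventually be feasible, with $\beta_k=\beta$ constant and $L_p(x^k,\beta,r_k)\ge1$. But for small $y\ne0$,

$$L_p(y,\beta,r_k)\to f(y)+\beta g_1(y)^p<1,$$

which contradicts Step 1. Thus the dominated solution $0$ is an accumulation point for every kernel.

## 4. Conclusions

For convex real analytic programs with a nonempty bounded optimal set, exact subproblem solutions and kernels in $\Psi_N$, the optimal set in Theorem 3.2 of [1] can be replaced by $E_N$. On every such program with a Slater point, no smaller set is valid for the whole class $\Psi_N$. A single kernel, arbitrarily close to $\psi_5$ in the $C^2$ norm, shows this for all these programs at once. In particular, positivity of all derivatives of the left tail does not ensure convergence, even for linear programs.

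The Slater point is used in Theorem 3.2 only to make $c_k$ eventually double at each step. We do not know whether it can be dispensed with.
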